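\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Entropy Rate and the Ergodicity of Two-Regime Threshold Autoregressions Are Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fully Bayesian entropy estimation with context trees relies on evaluating the entropy rate of a model from its parameters. For real-valued time series, the simplest nonlinear context-tree model is the classical two-regime threshold autoregression with Gaussian innovations. We prove that, once its order exceeds a (very large) absolute constant, no algorithm approximates its entropy rate from rational parameters to within any fixed additive error. This holds even when the model is guaranteed to be geometrically ergodic. At the same orders, ergodicity itself is undecidable, already for threshold zero and unit variances, and the ergodic region is not semialgebraic. Hence the ergodicity criterion known for order one has no effective counterpart in general order. The results are worst-case statements. They rest on an embedding of a universal machine in the model, under which every state that the noise can produce is controlled.
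\end{abstract}

\begin{IEEEkeywords}
Entropy rate, Bayesian context trees, threshold autoregression, ergodicity, undecidability
\end{IEEEkeywords}

\section{Introduction}

A Bayesian estimate of the entropy rate of a time series is obtained by drawing a model from the posterior and evaluating the entropy rate of that model. Papageorgiou and Kontoyiannis~\cite{pk} carried this out for discrete data in the Bayesian Context Trees (BCT) framework. There the entropy rate is an explicit function $H(T,\theta)$ of the tree and its parameters. It is found by solving for a stationary distribution or, if that is too costly, by simulating the model. They close by proposing an extension to real-valued data, for which context trees with autoregressive leaves are available~\cite{bctar}.

Such an extension has to decide whether a given model has a stationary law, and then to evaluate the entropy rate under that law. For the tree with two leaves, the model is the threshold autoregression of Tong and Lim~\cite{tonglim}, and the first task is an old problem of nonlinear time series analysis. It was solved for order one in 1984~\cite{pw}. To our knowledge, no checkable necessary and sufficient condition has been found for general order. We show that neither task can be performed by an algorithm.

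The first result, Theorem~\ref{thm:erg}, concerns two-regime Gaussian models of a fixed, sufficiently large order, with threshold zero, unit variances and rational coefficients. Their ergodicity is undecidable. In fact, neither the ergodic models nor the others can be listed by an algorithm.

The second result, Theorem~\ref{thm:ent}, shows that assuming ergodicity does not help. At the same order, with the threshold and the variances now part of the input, no algorithm approximates the entropy rate of every geometrically ergodic model to within one nat, or within any other fixed error. In particular, no computable rule says how long a simulation must run.

Simulating a machine with a piecewise linear map is standard. The difficulty here has three sources. The model is scalar, with only two sets of coefficients and no clock. The switch is driven by the last observation, rather than by a linear form of our choice. And the noise carries the process to every part of the state space, so all the states that encode nothing must be controlled as well.

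[Logarithms are natural, $|\cdot|$ is the maximum norm, and $x^{\pm}=\max\{\pm x,0\}$.]

\section{Background: Stability and Computability}

\noindent{\bf Threshold autoregressions.}
For order one, threshold zero and slopes $\phi_0,\phi_1$, ergodicity is equivalent to $\phi_0<1$, $\phi_1<1$, $\phi_0\phi_1<1$~\cite{pw}. Order-one criteria are also known for several thresholds~\cite{cptw} and longer delays~\cite{chentsay}. For higher orders there are sufficient conditions~\cite{chantong}, and sharper results under assumptions on the noiseless dynamics~\cite{bc}.

\medskip
\noindent{\bf Deterministic systems.}
Stability is undecidable for piecewise affine maps with arbitrarily many pieces~\cite{bbkpt}. It is NP-hard for systems that choose between two arbitrary matrices by the sign of a linear form~\cite{bt}. In our model the two matrices are companion matrices, and they differ in a single row.

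\medskip
\noindent{\bf Stochastic systems.}
The closest results are those of Gamarnik~\cite{g02,g07}, on undecidable questions about the stability and stationary probabilities of constrained random walks, and of Baeumer and Kresin~\cite{bk}, on stationarity of signed ReLU Hawkes processes. Those models are multivariate, with a separate nonlinearity available for each coordinate. In the other direction, on a compact state space, suitable noise makes invariant measures computable~\cite{bgr}.

\medskip
\noindent{\bf Borrowed devices.}
We use three familiar ideas. Machines can be encoded in piecewise linear networks~\cite{ss}. A machine can be restarted with a growing time budget in order to deal with arbitrary initial configurations~\cite{bcn}. And a network can be folded onto one delay line, as is done in~\cite{fold} with externally modulated weights. Our weights are constant, so the process has to synchronise itself.

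\section{Real-Valued Bayesian Context Trees}\label{sec:model}

In the models of~\cite{bctar}, the most recent observations are quantised, the resulting string selects a leaf of a tree, and that leaf supplies a Gaussian autoregression for the next observation. With one threshold $r$ and the tree of depth one,
\begin{equation}\label{eq:tar}
X_t=\sum_{i=1}^p\phi_{g_t,i}X_{t-i}+\sigma_{g_t}e_t,\qquad g_t=\mathbf 1\{X_{t-1}>r\},
\end{equation}
where the $e_t$ are independent standard normal variables and $\sigma_0,\sigma_1>0$. Every larger binary tree contains (\ref{eq:tar}) as a special case.

\medskip
\noindent{\bf Ergodicity.}
The vectors $\bX_t=(X_t,\ldots,X_{t-p+1})$ form a Markov chain. Its $p$-step transition density from $x$ to $x'$ is a product of Gaussian densities, so it is at least
\begin{equation}\label{eq:dens}
c\exp\{-C(|x|^2+|x'|^2)\},
\end{equation}
with explicit $c,C>0$. The chain is therefore irreducible and aperiodic, and balls are small sets. The model is \emph{ergodic} if the chain has a stationary law $\pi$. It is \emph{geometrically ergodic} if, in addition, the law of $\bX_t$ converges to $\pi$ in total variation at a geometric rate from every initial state. It is \emph{explosive} if $|X_t|\to\infty$ with positive probability from every initial state. An explosive model is not ergodic.

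We use two standard facts~\cite[Chs.~10, 15]{mt}. Let $\tau\geq1$ be the return time to a ball $\mathcal K$. If, for some $\varrho>1$, $\E_x\varrho^\tau$ is finite everywhere and bounded on $\mathcal K$, then the chain is geometrically ergodic. In that case,
\begin{equation}\label{eq:kac}
\pi(F)=\int_{\mathcal K}\pi(dx)\,\E_x\sum_{t=1}^{\tau}\mathbf 1\{\bX_t\in F\}.
\end{equation}

\noindent{\bf Entropy rate.}
The entropy rate of an ergodic model is the stationary conditional differential entropy of $X_t$ given its past. With $\pi_1=\pi(X_t>r)$, it equals
\begin{equation}\label{eq:H}
\bar H=\tfrac12\log(2\pi e)+(1-\pi_1)\log\sigma_0+\pi_1\log\sigma_1 .
\end{equation}

\section{A Threshold Model That Computes}\label{sec:con}

We construct one model for each integer $a\geq0$. The construction depends on $a$ only through a number $\alpha\in(0,1]$. All other constants in this section are rational, and are chosen to work for all $\alpha\in[0,1]$.

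\medskip
\noindent{\bf A machine with a timer.}
A counter machine has finitely many control states and $d$ nonnegative integer counters. In one step, according to its control state and to which counters are zero, it changes state and changes each counter by at most one. Such machines are universal~\cite{minsky}.

Fix one that, started with counters $(a,0,\ldots,0)$, reads $a$ as the code of a pair of programs $(P,P')$. It first runs $P$ without input, using a set $Q_1$ of control states. If $P$ halts, it runs $P'$ on input $a$, using a disjoint set $Q_2$. If $P'$ also halts, it enters a further state \textsf{stop}. Let $T_1$ be the time at which it leaves $Q_1$, and $T_2$ the time at which it reaches \textsf{stop}. Either may be infinite, and $T_2$ is at least the running time of $P'$.

Add two counters, a \emph{timer} and a \emph{budget}. A step of the extended machine is as follows.
\begin{itemize}
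\item If the timer is positive and the control state is not \textsf{stop}, the original machine makes a step, the timer decreases by one and the budget increases by one.
\item If the timer is zero and the control state is in $Q_2$, there is a \emph{restart}. The original machine is reset to its initial configuration with input $a$, the timer is set to the budget, and the budget then increases by one.
\item Otherwise no step is defined.
\end{itemize}
A \emph{case} $\gamma$ is a control state together with a specification of which of the $d+2$ counters are zero. It is \emph{live} if a step is defined. Let $J$ be the number of live cases, and put
\[
\beta=4J,\qquad \Lambda=4\beta,\qquad \alpha=\beta^{-a}.
\]

\noindent{\bf Linear encoding.}
Give the control states distinct rational labels $\nu_q\in[1/2,1]$. A configuration is encoded at \emph{scale} $s>0$ by
\[
x=(s,x_0,x_1,\ldots,x_d,f,b).
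\]
Here $x_0=\nu_qs$, a counter with value $k$ has coordinate $\beta^{-k}s$, and $f,b$ are the coordinates of the timer and the budget.

In a live case $\gamma$, making a step and multiplying the scale by $\Lambda$ is a linear map $D_\gamma$. It always sends $s$ to $\Lambda s$, $b$ to $4b$, and $x_0$ to $\Lambda\nu_{q'}s$, where $q'$ is the new control state. An ordinary step multiplies $f$ by $\Lambda\beta$, and each of $x_1,\ldots,x_d$ by $\Lambda/\beta$, $\Lambda$ or $\Lambda\beta$. A restart replaces $f$ by $\Lambda b$, $x_1$ by $\Lambda\alpha s$, and $x_2,\ldots,x_d$ by $\Lambda s$. Each new coordinate is a positive multiple of one old coordinate, so $D_\gamma$ \emph{does not increase the largest relative error of the coordinates}.

We store $x$ with an offset $w$, as
\[
v=(w,\;w+s,\;w+x_0,\;\ldots,\;w+f,\;w+b).
\]
This is a linear bijection $(w,x)\mapsto v$, and adding one number to all coordinates of $v$ leaves $x$ unchanged. An exact encoding has $w=s$. Let $G_\gamma$ be the map $(w,x)\mapsto(\Lambda s,D_\gamma x)$, written as a matrix acting on $v$.

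For a live case $\gamma$ with control state $q$, let $\mathcal C_\gamma(\delta)$ be the cone defined by $|w-s|\leq\delta s$, by $|x_0-\nu_qs|\leq\delta s$, and, for each of the $d+2$ counter coordinates $x_*$, by
\[
\begin{cases}
|x_*-s|\leq\delta s,&\text{if the counter is zero in }\gamma,\\
-\delta s\leq x_*\leq(\frac12+\delta)s,&\text{otherwise.}
\end{cases}
\]
Fix $0<\delta\leq1/100$ so that distinct labels differ by more than $5\delta$. The cones $\mathcal C_\gamma(2\delta)$ meet only at the origin, and on each of them all coordinates of $v$ lie in $[0.9s,2.1s]$.

Write the inequalities defining $\mathcal C_\gamma(\delta)$ as $h(v)\leq0$, for finitely many linear forms $h$, and let $\chi_\gamma(v)=\sum_h h(v)^+$. At an exact encoding of any configuration, each of these forms satisfies $|h(v)|\geq\delta s$. The nonzero points of $\mathcal C_\gamma(\delta)$ are interior to $\mathcal C_\gamma(2\delta)$. By compactness of the unit sphere, we can therefore fix $K$ such that
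\begin{equation}\label{eq:K}
K\chi_\gamma(v)\geq|G_\gamma v|+2|v|\quad\text{whenever }v\notin\mathcal C_\gamma(2\delta).
\end{equation}

\noindent{\bf A network.}
Consider the weighted directed graph with the following nodes, in the order listed. We specify the edges by giving the input to each node.
\begin{enumerate}
\item \emph{State nodes}, one for each coordinate of $v$. Node $j$ receives $\Gamma^{-1}$ times the sum over $\gamma$ of the branch nodes $(\gamma,j)$, plus $\Gamma$ times the guard.
\item \emph{Copy nodes}, with inputs $\Gamma v_j$, and \emph{test nodes}, with inputs $\Gamma h(v)$, one for each form $h$ of each live case.
\item \emph{Branch nodes} $(\gamma,j)$, for live $\gamma$. The input is row $j$ of $G_\gamma$ applied to the copy nodes, minus $K$ times the sum of the test nodes of $\gamma$.
\item The \emph{guard}, whose input is minus the sum of all branch nodes.
\end{enumerate}
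Choose $\Gamma\geq30$ to be at least $11$ times the total absolute weight entering any branch node. The graph has no loops and no pair of opposite edges.

Suppose that the nodes are updated cyclically, each taking the positive part of its input. If $v$ exactly encodes a configuration in a live case $\gamma$, then (\ref{eq:K}) shows that only the branch nodes of $\gamma$ are nonzero. The guard is zero, and the next state vector is $G_\gamma v$. So the network runs the machine. The guard is there to suppress a time-reversed copy of the network, which will appear below.

\medskip
\noindent{\bf Folding the network into one sequence.}
Number the nodes $1,\ldots,n_0$ in the above order. Put $N=10^{n_0+1}$ and $S=\{10^i:1\leq i\leq n_0\}$. Two times are \emph{compatible} if their difference is in $S-S$ modulo $N$. A \emph{forward frame} is a set of residues $t+S$, and a \emph{mirror frame} is a set of residues $t-S$.

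\begin{lemma}\label{lem:frame}
Three distinct, pairwise compatible residues lie in exactly one frame. Every residue compatible with all three lies in that frame.
\end{lemma}

\begin{proof}
If $\sum_i k_i10^i\equiv0\pmod N$ and $\sum_i|k_i|\leq6$, then all the integers $k_i$ vanish. Translate a pairwise compatible set so that it contains $0$. Its other elements are then uniquely of the form $10^j-10^i$, and any two of the pairs $(i,j)$ agree in one coordinate. Hence they all agree in the same coordinate, and the set lies in a frame. The same independence shows that distinct frames share at most one residue if they are of the same kind, and at most two otherwise. Both claims follow.
\end{proof}

Let $W\geq\Lambda$ bound the sum of all positive edge weights, and put $M=(2W)^{8N}$. A lag $1\leq l\leq10N$ is \emph{forbidden} if $l\notin S-S$ modulo $N$. In particular, lag $1$ is forbidden. Define $\psi(B)=\sum_{l=1}^{10N}\psi_lB^l$ as follows.
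\begin{itemize}
\item If $l<N$ and $l\equiv10^j-10^i$ for an edge $i\to j$, then $\psi_l$ is the weight of that edge.
\item If $l\geq2$ is forbidden, then $\psi_l=-M$.
\item All other $\psi_l$ with $l\geq2$ are zero, and $\psi_1=-1/\varepsilon$.
\end{itemize}
Here $0<\varepsilon\leq1/M$ is so small that $\varepsilon\sum_{l\geq2}|\psi_l|2^{l-1}\leq1/10$.

Let $B$ act as the backward shift. On a forward frame, with node $i$ at the times congruent to $t+10^i$, the filter $\psi(B)$ gives each node its network input, computed from the latest values of the other nodes, plus terms from times outside the frame. On a mirror frame, with node $i$ at $t-10^i$, it does the same with all edges reversed.

\medskip
\noindent{\bf The two regimes.}
We would like to run the recursion $u_t=(\psi(B)u_t)^+$. The model (\ref{eq:tar}) will reproduce the values $\psi(B)u_t$ exactly, but the sign test only approximately. The next lemma ensures that the error in the test has a fixed sign.

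\begin{lemma}\label{lem:filter}
Let $L\geq1$ be an integer and $\eta=1/(\varepsilon L)$. There is a polynomial $A$ with $A(0)=1$ such that, as power series,
\[
\frac{B}{A(B)}=-\varepsilon\Big[\psi(B)-\sum_{l\geq2}\kappa_lB^l\Big],\qquad
\eta\leq2^l\kappa_l\leq8\eta .
\]
Its coefficients are rational polynomials in $\alpha$, and its degree is bounded independently of $\alpha$.
\end{lemma}

\begin{proof}
Let $U=\varepsilon\sum_{l\geq2}\psi_lB^{l-1}$, so that $-\varepsilon\psi=B(1-U)$. Take
\[
A=(1+U+\cdots+U^L)\Big(1-\frac1L\sum_{i=1}^L(B/2)^i\Big).
\]
In the submultiplicative norm $\|\sum c_iB^i\|=\sum|c_i|2^i$ we have $\|U\|\leq0.1$. The inverse of the first factor is $(1-U)/(1-U^{L+1})=1-U+Z$, where $Z(0)=0$ and $\|Z\|\leq0.02/L$.

The inverse of the second factor is $1+Y$, where $Y=\sum_{i\geq1}c_i(B/2)^i$. For $i\leq L$ we have $c_i=L^{-1}(1+1/L)^{i-1}$, and every later $c_i$ is the average of the preceding $L$. Hence $1/L\leq c_i\leq3/L$ for all $i$.

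Now $1/A=1-U+[Y+Z+(Z-U)Y]$. The coefficient of $(B/2)^i$ in the bracket differs from $c_i$ by at most $0.02/L+0.12\cdot3/L$, so it lies in $[1/(2L),4/L]$. Multiplying by $B$ gives the claim.
\end{proof}

Fix $L$ so large that $\eta\leq\delta/(2W)^5$. The model with index $a$ is
\begin{equation}\label{eq:model}
\begin{aligned}
A(B)X_t&=\sigma_0e_t, &&\text{if }X_{t-1}\leq r,\\
(1-\psi(B))A(B)X_t&=\sigma_1e_t, &&\text{if }X_{t-1}>r,
\end{aligned}
\end{equation}
with any $r\geq0$ and $\sigma_0,\sigma_1>0$. It has the form (\ref{eq:tar}) for every $p\geq p_0$, where $p_0$ does not depend on $a$.

Set $X_t=0$ before the initial state, and define
\[
u_t=-A(B)X_t,\quad z_t=\psi(B)u_t,\quad y_t=\frac r\varepsilon+\sum_{l\geq2}\kappa_lu_{t-l}.
\]
Lemma~\ref{lem:filter} gives $X_{t-1}-r=\varepsilon(z_t-y_t)$. So, with $\omega_t=-\sigma_{g_t}e_t$, the model becomes
\begin{equation}\label{eq:gate}
u_t=g_tz_t+\omega_t,\qquad g_t=\mathbf 1\{z_t>y_t\}.
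\end{equation}
We call a time, or the node placed at it, \emph{open} if $g_t=1$ and \emph{closed} otherwise.

\section{Ergodicity and the Entropy Rate}

We first show that (\ref{eq:model}) is explosive if $T_1<\infty$ and $T_2=\infty$, and geometrically ergodic otherwise. In the next three proofs, the constants $c,C$ and those in $O(\cdot)$ may depend on $a,p,\sigma_0,\sigma_1$, but not on $r$, on time or on the initial state.

\begin{proposition}\label{prop:run}
Suppose $T_1<\infty$, and let $R_1>0$. There is $c_1>0$ such that, whenever $|\bX_0|\leq R_1$, the following holds with probability at least $c_1$: $|X_t|>R_1$ for $p\leq t<p+T_2-3$ and, if $T_2=\infty$, also $|X_t|\to\infty$. For rational data, $c_1$ can be computed from $a,p,T_1,r,\sigma_0,\sigma_1,R_1$.
\end{proposition}

\begin{proof}
Start the extended machine in its initial configuration, with timer and budget equal to $T_1$. Its timer never expires in $Q_1$, so its first $T_2$ configurations are live. Run the exact network from the encoding at a scale $s_0$, to be chosen, and write $s_k=\Lambda^ks_0$. Let $u^*_t$ be the value of node $i$ in round $k$ if $t=kN+10^i$, $k\geq0$, and let $u^*_t=0$ otherwise. Define $z^*=\psi(B)u^*$ and $X^*=-A(B)^{-1}u^*$. Up to round $k$, all values $u^*_t$ are at most $2W^2s_k$.

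Let $kN\leq t<(k+1)N$ with $2\leq k<T_2$. We claim that $u^*_t=(z^*_t)^+$ and $|z^*_t|\geq\delta s_k$. At a node this follows from (\ref{eq:K}), from $|h(v)|\geq\delta s_k$, and from the fact that the coordinates of an exact encoding are at least its scale. Any other time is, by Lemma~\ref{lem:frame}, incompatible with a state node of round $k-1$, so that
\[
z_t^*\leq2W^3s_k-Ms_k/\Lambda\leq-s_k .
\]
This proves the claim. Since $0\leq\sum_l\kappa_lu^*_{t-l}\leq16\eta W^2s_k\leq\delta s_k/2$, it follows that $X^*_{t-1}$ has the sign of $z^*_t$ and
\begin{equation}\label{eq:margin}
|X^*_{t-1}|\geq\varepsilon\delta s_k/2 .
\end{equation}

Now start at time $2N$ within distance $1$ of $\bX^*_{2N}$, and run (\ref{eq:model}) with the regimes prescribed to be $\mathbf 1\{z_t^*>0\}$. With probability at least $1/2$, $|e_t|\leq t$ for all $t>2N$; assume this. The closed times include the times outside the frame, the guard, the test nodes of the current case $\gamma_k$ and the branch nodes of all other cases. The state vectors therefore satisfy
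\[
v_{k+1}=G_{\gamma_k}v_k+O(k),\qquad k\geq3,
\]
and the errors up to round $3$ are $O(1)$.

In round $k$ all counters are at most $a+T_1+k$, so every coordinate of the exact $x$ is at least $\frac12\beta^{-a-T_1}4^ks_0$. The maps $D_\gamma$ do not increase relative errors, so these errors never exceed
\[
C\beta^{a+T_1}s_0^{-1}\sum_k k4^{-k}.
\]
Hence $|u_t-u_t^*|$ is $O(\beta^{a+T_1}s_k/s_0)$ in round $k$. So is $|X_t-X_t^*|$, because $1/A$ has summable coefficients.

Choose $s_0$ so large that this last error is below $\varepsilon\delta s_k/4$ and that $\varepsilon\delta s_0/4>\max\{r,R_1\}$. By (\ref{eq:margin}), the prescribed regimes are then the actual ones, and $|X_{t-1}|\geq\varepsilon\delta s_k/4$ in all the rounds considered. Finally, (\ref{eq:dens}) gives a computable lower bound on the probability of reaching the unit ball around $\bX^*_{2N}$ in $p$ steps.
\end{proof}

The next proposition is the main step. It applies to arbitrary large initial states.

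\begin{proposition}\label{prop:down}
Suppose $T_1=\infty$ or $T_2<\infty$. There are $C_0,R_0$, not depending on $r\geq0$, such that, if $|\bX_0|=R\geq R_0$, then
\[
\mathbb P\big(|\bX_t|\leq R^{2/3}\text{ for some }t\leq C_0\log R\big)\geq1-1/R .
\]
From $a$, $p$ and rational $\sigma_0,\sigma_1$ one can compute values of $C_0,R_0$ that are valid whenever $T_1=\infty$.
\end{proposition}

\begin{proof}
Throughout, $R$ is large and $o(\cdot)$ refers to $R\to\infty$. We work on the event that $|\omega_t|\leq\sqrt R$ for all $t\leq C_0\log R$, which has probability at least $1-1/(2R)$. On it, $|u_t|\leq C^{t+1}R$.

\smallskip
\emph{Step 1: Negative values disappear.}
Let $\mu_t=\sum_{l\geq1}2^{-l}u^-_{t-l}$. At an open time $z_t>y_t\geq-8\eta\mu_t$, so at every time $u_t^-\leq8\eta\mu_t+\sqrt R$. Therefore
\[
\mu_{t+1}=\tfrac12(\mu_t+u_t^-)\leq\tfrac34\mu_t+\tfrac12\sqrt R .
\]
After $O(\log R)$ steps we thus have $\mu_t\leq3\sqrt R$ and $u_t\geq-3\sqrt R$.

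Put $\ell_t=\sum_{l\geq2}2^{-l}u^+_{t-l}$. Let the \emph{parent} $\hat t$ of $t$ maximise $u$ among the times $t-l$ with $\psi_l>0$, so that $0<t-\hat t<N$. From a deterministic time $t_0=O(\log R)$ on,
\begin{gather}
r/\varepsilon+\eta\ell_t-2\sqrt R\;\leq\; y_t\;\leq\; r/\varepsilon+8\eta\ell_t,\label{eq:y}\\
z_t\leq Wu^+_{\hat t}-M\sum_{l\text{ forbidden}}u^+_{t-l}+O(\sqrt R).\label{eq:z}
\end{gather}
In particular, $t$ is closed whenever $z_t<-2\sqrt R$.

\smallskip
\emph{Step 2: A quiet block suffices.}
Block $i$ is the interval $[iN,(i+1)N)$. It is \emph{quiet} if $u_t\leq R^{0.6}$ throughout it, and \emph{loud} otherwise. Let $m=O(\log R)$ be a time, fixed in Step~5, and suppose that some block in $[t_0,m]$ is quiet.

If the previous $N$ values are at most $R^{0.6}$ and $\eta\ell_t>3WR^{0.6}$, then (\ref{eq:y}) and (\ref{eq:z}) show that $t$ is closed. So, after the quiet block, all values stay at most $R^{0.6}$ until the first time $t$ with $\eta\ell_t\leq3WR^{0.6}$. Since $\ell_{t+1}=\ell_t/2+u^+_{t-1}/4$, that time comes within $O(\log R)$ steps. At that time $\sum_{l\geq1}2^{-l}|u_{t-l}|=O(R^{0.6})$. The coefficients of $1/A$ are $O(2^{-l})$, so $|\bX_{t-1}|=O(R^{0.6})\leq R^{2/3}$.

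It remains to show that all blocks in $[t_0,m]$ are loud with probability at most $2R^{-2}$. Assume from now on that they are. The conclusions of Steps~3 and~4 hold on this interval, apart from a bounded number of blocks at either end.

\smallskip
\emph{Step 3: The process synchronises.}
Let $\bar u$ be the largest value in block $i$, attained at $t_1$. Let $t_2$ be the parent of $t_1$, and $t_3$ the parent of $t_2$. By (\ref{eq:z}), $u_{t_2}\geq\bar u/(2W)$ and $u_{t_3}\geq u_{t_2}/(2W)$, so all three times are open.

Each time is compatible with its parent. If $t_1$ and $t_3$ were incompatible, (\ref{eq:z}) would give $z_{t_1}<0$, which is impossible. The three residues are distinct, because the graph has no loops or opposite edges. By Lemma~\ref{lem:frame} they determine a frame $F_i$.

In blocks $i,\ldots,i+7$, all values are at most $(2W)^{7N}\bar u$. A time $t\notin F_i$ in blocks $i+1,\ldots,i+7$ is incompatible with one of $t_1,t_2,t_3$, at a lag below $10N$. Hence
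\[
z_t\leq W(2W)^{7N}\bar u-M\bar u/(2W)^2+O(\sqrt R)\leq-\bar u,
\]
and $t$ is closed. The three times that define $F_{i+3}$ are open and lie in blocks $i+1,\ldots,i+3$, so $F_{i+3}=F_i$.

Thus there is one frame outside which all times are closed. After $10N$ further steps, $z_t$ at each node of this frame equals its network input plus a fixed linear combination of the innovations at times outside the frame. That combination is $O(\sqrt R)$.

\smallskip
\emph{Step 4: The state vector follows live cases.}
A \emph{round} is an interval of length $N$ that begins with the state nodes. Let $v$ be their values. All values in this round and the next are $O(|v|+\sqrt R)$, and these two rounds contain a loud block. Hence
\begin{equation}\label{eq:big}
|v|\geq cR^{0.6}.
\end{equation}

The largest state node, at time $t$ say, is therefore open, and (\ref{eq:y}) gives $r/\varepsilon+\eta\ell_t\leq|v|+3\sqrt R$. Values within the round are at most $(2W)^3|v|$, so $\ell_{t'}\leq\ell_t+(2W)^3|v|$ at every later time $t'$ of the round. By (\ref{eq:y}) and the choice of $\eta$,
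\[
-2\sqrt R\leq y_{t'}\leq9|v| .
\]
Consequently, every non-state node is open if $z_{t'}>9|v|$, and its value is within $10|v|$ of the positive part of its network input.

Suppose that the frame is a mirror frame. The guard then follows the state nodes and receives $\Gamma\sum_jv_j+O(\sqrt R)$, so it is open and exceeds $9|v|$. Branch node $(\gamma,j)$ receives $v_j/\Gamma$ minus the guard, up to $O(\sqrt R)$, so it is closed. The copy and test nodes, and then the next state vector, are $O(\sqrt R)$. This contradicts (\ref{eq:big}).

So the frame is forward. By the choice of $\Gamma$, the value of $z$ at branch node $(\gamma,j)$ is within $\Gamma|v|$ of $\Gamma[(G_\gamma v)_j-K\chi_\gamma(v)]$. By (\ref{eq:K}), this node is closed unless $v\in\mathcal C_\gamma(2\delta)$. The input of the guard is at most $O(\sqrt R)$, so its value is $O(\sqrt R)$. If $v$ were in none of the cones, the next state vector would be $O(\sqrt R)$, again contradicting (\ref{eq:big}).

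Hence the state vector $v_k$ of the round that begins in block $k$ lies in $\mathcal C_{\gamma_k}(2\delta)$ for exactly one live case $\gamma_k$. Its coordinates are at least $0.4|v_k|$, so all copy nodes are open. The coordinates of $v_{k+1}$ are likewise all at least $cR^{0.6}$, so all its state nodes and all branch nodes of $\gamma_k$ are open. The test nodes and the guard add the same amount to every coordinate of $v_{k+1}$, and so do not affect $x$. Therefore
\begin{equation}\label{eq:rec}
x(v_{k+1})=D_{\gamma_k}x(v_k)+\xi_k,\qquad \xi_k=O(\sqrt R).
\end{equation}

We have identified the regime at every time whose innovation enters $\xi_k$. So $\xi_k$ is a linear function of the $e_t$, with coefficients determined by the frame, $k$ and $\gamma_k$. The innovation at the timer's state node in round $k+1$ enters the timer coordinate of $\xi_k$ with coefficient $-\sigma_1$, and enters no other $\xi_{k'}$. Also, the scales satisfy $s_k\geq cR^{0.6}$ and $(\Lambda-1)s_k\leq s_{k+1}\leq2\Lambda s_k$.

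\smallskip
\emph{Step 5: The noise forces restarts.}
If none of $\gamma_k,\ldots,\gamma_{k+j-1}$ is a restart, the timer coordinate satisfies
\begin{equation}\label{eq:timer}
f_{k+j}=(\Lambda\beta)^jf_k+\sum_{i=0}^{j-1}(\Lambda\beta)^{j-1-i}\xi^{f}_{k+i},
\end{equation}
where $\xi^f$ is the timer coordinate of $\xi$. Membership of a cone requires $|f_{k+j}|\leq2s_{k+j}\leq(2\Lambda)^jC^kR$.

Fix the frame and the $j$ cases. The right side of (\ref{eq:timer}) is then a fixed function of the innovations. Given all of them except the one at the timer's state node in round $k+1$, it is Gaussian with standard deviation $\sigma_1(\Lambda\beta)^{j-1}$. Summing over the $N$ forward frames and the $J^j$ sequences of cases, the probability of such a stretch is at most
\[
C^{k+1}R\,(2J/\beta)^j=C^{k+1}R\,2^{-j}.
\]
For a suitable integer $C_1$, this is at most $R^{-2}$ when $k\geq\log R$ and $j=C_1k$.

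Choose $k_0\geq\log R$, with $k_0=O(\log R)$, so that (\ref{eq:rec}) holds from round $k_0$ on. Put $k_1=2k_0(1+C_1)$ and $k_2=k_1(1+C_1)$, and take $m=k_2N+O(1)$ so that (\ref{eq:rec}) holds up to round $k_2$. Outside an event of probability $2R^{-2}$, there is a restart in $[2k_0,k_1)$ and another in $[k_1,k_2)$.

\smallskip
\emph{Step 6: These restarts are impossible.}
Let $k\in[2k_0,k_1)$ be a restart. In round $k+1$, the coordinates $s,x_0,\ldots,x_d$ are within $O(\sqrt R)$ of the encoding of the initial configuration at scale $\Lambda s_k$. After $j$ further steps of the original machine, the exact coordinates are at least $\beta^{-a}4^js_k$. By (\ref{eq:rec}), the relative errors add up to at most $O(\sqrt R/s_k)=o(1)$. So, by induction, until the next restart each case has the control state and the zero pattern of the true computation on input $a$.

If $T_1=\infty$, the control state stays in $Q_1$. There is then no further restart, a contradiction.

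If $T_2<\infty$, note that the budget coordinate satisfies $b_{i+1}=4b_i+O(\sqrt R)$ from round $k_0$ on, while the scale grows by a factor of at least $15$ per round. Since $k\geq2k_0$, we get $b_k=o(s_k)$. After the restart, the ratio of the timer coordinate to the scale is thus $o(1)$, and it remains $o(1)$ for the next $T_2$ rounds. No restart occurs in these rounds, which end before $k_2$. So the control state reaches \textsf{stop}, which belongs to no live case. This is again a contradiction.

The number $T_2$ was used only in the last paragraph. All other constants, and all other conditions on the size of $R$, are explicit in the coefficients of (\ref{eq:model}) and in $a,p,\sigma_0,\sigma_1$. This gives the claim on computability.
\end{proof}

\begin{proposition}\label{prop:geo}
If $T_1=\infty$ or $T_2<\infty$, then (\ref{eq:model}) is geometrically ergodic for every $r\geq0$. Moreover, from $a$, $p$ and positive rationals $\sigma_0,\sigma_1,\rho$, one can compute an integer $r\geq0$ for which $\pi_1\leq\rho$ whenever $T_1=\infty$.
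\end{proposition}

\begin{proof}
Let $|\bX_0|=R\geq R_0$ and $n=\lfloor C_0\log R\rfloor$. Let $\tau'$ be the first time at which $|\bX_t|\leq R^{2/3}$, or $n$ if that is earlier. Put $V(x)=\max\{1,|x|\}^{\zeta}$, with $0<\zeta\leq1$. Second moments grow at most exponentially in time, so $\E V(\bX_n)^2\leq R^{C\zeta}$. Choose $\zeta$ with $C\zeta\leq1$. By Proposition~\ref{prop:down} and the Cauchy--Schwarz inequality, after enlarging $R_0$,
\[
\E V(\bX_{\tau'})\leq R^{2\zeta/3}+1\leq R^{5\zeta/6}.
\]
With $\log\varrho=\zeta/(6C_0)$, this gives $\E[\varrho^{\tau'}V(\bX_{\tau'})]\leq V(\bX_0)$.

Repeat this step until the chain is in $\mathcal K=\{|x|\leq R_0\}$. Along the resulting stopping times, $\varrho^tV(\bX_t)$ is a supermartingale. So the hitting time $\tau$ of $\mathcal K$ satisfies $\E_x\varrho^\tau\leq V(x)$ for $x\notin\mathcal K$. Conditioning on the first step then bounds $\E_x\varrho^\tau$ on $\mathcal K$, and geometric ergodicity follows.

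For $x\in\mathcal K$ and $t\geq1$ we have $\mathbb P_x(\tau\geq t)\leq C\varrho^{-t}$ and $\E_x|X_t|\leq C^t$. By (\ref{eq:kac}),
\[
\pi_1\leq\sum_{t\geq1}\min\{C\varrho^{-t},\,C^t/r\}.
\]
The constants do not depend on $r$, and values valid for $T_1=\infty$ are computable. So we can compute an $r$ that makes the right side at most $\rho$.
\end{proof}

We can now prove the two main results. The constant $p_0$ is the one defined after (\ref{eq:model}).

\begin{theorem}\label{thm:erg}
Fix $p\geq p_0$, and consider the models (\ref{eq:tar}) with $r=0$ and $\sigma_0=\sigma_1=1$.
\begin{enumerate}
\item No algorithm decides from rational coefficients whether the model is ergodic, even if it is promised to be either geometrically ergodic or explosive.
\item Neither the set of ergodic rational coefficient vectors nor its complement is recursively enumerable.
\item The ergodic region in $\mathbb R^{2p}$ is not semialgebraic.
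\end{enumerate}
\end{theorem}

\begin{proof}
Let $a$ be the code of $(P,P')$. By Propositions~\ref{prop:run} and~\ref{prop:geo}, the model (\ref{eq:model}) is explosive if $P$ halts and $P'$ does not halt on $a$, and it is geometrically ergodic otherwise.

If we take a program $P'$ that never halts, the model is ergodic exactly when $P$ does not halt. If instead $P$ halts at once and $P'$ ignores its input, the model is non-ergodic exactly when $P'$ does not halt. The set of non-halting programs is not recursively enumerable, which proves the first two claims.

The coefficient vectors of (\ref{eq:model}) lie on a polynomial curve, at the parameter values $\alpha=\beta^{-a}$. A semialgebraic set meets this curve in a finite union of intervals of $\alpha$. It would therefore contain the models for all large $a$, or for no large $a$. Ergodicity would then be decidable from $a$, contrary to what we have just shown.
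\end{proof}

\begin{theorem}\label{thm:ent}
Fix $p\geq p_0$ and $\Delta>0$. There is no algorithm that, given the rational parameters $(\phi,\sigma_0,\sigma_1,r)$ of any geometrically ergodic model (\ref{eq:tar}), returns a number within $\Delta$ of its entropy rate. This remains true if the algorithm may fail to terminate on other models, and if it may toss fair coins and need only succeed with probability $2/3$.
\end{theorem}

\begin{proof}
We first show that a stationary process that is usually large must spend a fixed fraction of its time in regime $1$.

Let $\Phi_0,\Phi_1$ be the companion matrices of (\ref{eq:model}). They are continuous in $\alpha\in[0,1]$, and Lemma~\ref{lem:filter} shows that $\Phi_0$ has spectral radius at most $1/2$. So the norm $\|x\|_*=\sum_{j\geq0}(3/2)^j|\Phi_0^jx|$ satisfies
\[
|x|\leq\|x\|_*\leq C_*|x|,\qquad \|\Phi_0x\|_*\leq\tfrac23\|x\|_*,
\]
and $\|\Phi_1x\|_*\leq C_*\|x\|_*$, where $C_*\geq1$ does not depend on $a,r,\sigma_0,\sigma_1$.

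Consider the increment of $\log(1+\|\bX_t\|_*)$ in one step. By Jensen's inequality, there are $R_1$ and $C_\sigma$, depending only on $C_*,\sigma_0,\sigma_1$, with the following property. If $|\bX_t|>R_1$, the conditional mean of the increment is at most $-\log(4/3)$ in regime $0$ and at most $\log(2C_*)$ in regime $1$. If $|\bX_t|\leq R_1$, it is at most $C_\sigma$.

The stationary mean of the increment cannot be negative, since the ergodic theorem would then send a nonnegative quantity to $-\infty$. Writing $\pi_*=\pi(|\bX_t|\leq R_1)$, we obtain
\[
(1-\pi_1-\pi_*)\log\tfrac43\leq\pi_1\log(2C_*)+\pi_*C_\sigma .
\]
Fix a positive rational $\rho<\log(4/3)/\log(3C_*)$; it does not depend on the variances. There is a rational $c_\sigma>0$, not depending on $a$ or $r$, such that
\begin{equation}\label{eq:imp}
\pi_*\leq c_\sigma\quad\Longrightarrow\quad\pi_1\geq\rho .
\end{equation}

Take $\sigma_0=1$ and an integer $\sigma_1$ with $\rho\log\sigma_1>4\Delta$, and take $R_1$ to be an integer. For each $a$, let $r(a)$ be the threshold computed in Proposition~\ref{prop:geo} with $\rho/2$ in place of $\rho$.

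Suppose $3<T_2<\infty$, and put $n=T_2-3$. Let $\mathcal E_t$ be the event that $|\bX_t|\leq R_1$ and $|X_{t'}|>R_1$ for $t+p\leq t'<t+p+n$. By Proposition~\ref{prop:run}, its stationary probability is at least $c_1\pi_*$. At most $p$ of the events $\mathcal E_1,\ldots,\mathcal E_n$ can occur together, so
\begin{equation}\label{eq:trap}
\pi_*\leq\frac{p}{c_1(T_2-3)} .
\end{equation}

Let $P'$ be the following program. On input $a$, it finds $T_1$ by simulation, computes $r(a)$ and $c_1$, idles for more than $3+p/(c_1c_\sigma)$ steps, and halts. This is not circular, because neither $r(a)$ nor $c_1$ depends on $T_2$.

Given any program $P$, let $a$ be the code of $(P,P')$, and form the model (\ref{eq:model}) with threshold $r(a)$. If $P$ does not halt, then $T_1=\infty$ and $\pi_1\leq\rho/2$. If $P$ halts, then $T_2<\infty$, and (\ref{eq:trap}) and (\ref{eq:imp}) give $\pi_1\geq\rho$. In both cases the model is geometrically ergodic, by Proposition~\ref{prop:geo}.

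By (\ref{eq:H}), the entropy rates in the two cases lie on opposite sides of a fixed interval of length $(\rho/2)\log\sigma_1>2\Delta$. An approximation within $\Delta$ would therefore decide whether $P$ halts. So would a randomised one: enumerate finite sequences of coin tosses until one of the two answers has accumulated probability greater than $1/2$.
\end{proof}

\noindent\textbf{Remarks.}
1. The simulation step of~\cite{pk} approximates $\bar H$ by $-1/n$ times the log-likelihood of a simulated path of length $n$. For every geometrically ergodic model (\ref{eq:tar}) started at zero, this converges to $\bar H$ almost surely. By Theorem~\ref{thm:ent}, for $p\geq p_0$ no computable choice of $n$ as a function of the parameters makes it accurate to within $\Delta$, with probability $2/3$, for all such models.

2. For the tree consisting of the root alone, the model is a linear autoregression. Its ergodicity is decided by the roots of a polynomial, and its entropy rate is $\frac12\log(2\pi e\sigma^2)$. Both theorems apply to every other binary tree, since each contains (\ref{eq:tar}).

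\section{Concluding Remarks}

For discrete context trees, the map from a model to its entropy rate is computable. For their real-valued counterparts of large order, it cannot be approximated by any algorithm, already with two leaves and under geometric ergodicity. The set of models on which it is defined is undecidable. An extension of the method of~\cite{pk} with a guarantee for every model must therefore restrict the model class, for example to coefficients with a verifiable drift condition.

Two limitations should be kept in mind. The order $p_0$ is enormous, and we do not know whether ergodicity is decidable at small orders such as $p=2$. Also, the hard models lie on a curve in coefficient space, which has probability zero under a prior with a density. Our results leave open whether averaged quantities, such as the posterior probability of ergodicity, are computable under such a prior.

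\end{document}
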